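# Pure Exploration under a Regret Budget: the Simple Regret up to a Constant Factor, and a Threshold at $\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bubeck, Munos and Stoltz showed that a bandit forecaster with cumulative regret $O(\varepsilon(n))$ must suffer a simple regret of at least $e^{-O(\varepsilon(n))}$. Later work on this trade-off concerns the exponent. We determine the simple regret itself, for $K$ Bernoulli arms and forecasters that do not know the horizon. We first prove a lower bound, valid for every forecaster, that adds up the contributions of many alternative problems. We then prescribe a smooth budget of order $\varepsilon(n)$ for the regret caused by each arm. If $\varepsilon(n)=o(\sqrt n)$, one forecaster meets the budget up to an additive constant and matches the lower bound up to a multiplicative constant, on all problems with distinct parameters in $(0,1)$. The threshold $\sqrt n$ is exact. For $\varepsilon(n)=\sqrt n$, each such problem has an optimal forecaster, but no forecaster is optimal on all of them. For $\varepsilon(n)=n^\alpha$ with $1/2<\alpha<1$, we compute the optimal second-order term of the exponent and show that it is never attained.

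## 1. Introduction

A forecaster facing a multi-armed bandit can be judged in two ways. Its cumulative regret $R_n$ measures what it loses while sampling the arms. Its simple regret $r_n$ measures the quality of the arm it recommends when it is stopped, at a round $n$ unknown in advance. In a medical trial, the first concerns the patients enrolled and the second those treated afterwards. Once the first is limited, one would like to know how small the second can be.

The basic answer is due to Bubeck, Munos and Stoltz [2, Theorem 1]. Suppose that $\mathbb E R_n\le C\varepsilon(n)$ on every Bernoulli problem, with $C$ depending on the problem. Then any $K\ge3$ distinct parameters different from 1 can be ordered so that $\mathbb E r_n\ge(\Delta/2)e^{-D\varepsilon(n)}$, where $\Delta$ is the minimal gap and $D$ is some constant.

Several works have made the exponent more precise. Zhong, Cheung and Tan [20] give explicit constants in a worst-case form, and an algorithm of the right order for a known horizon; see also [13, Chapter 33]. For algorithms attaining the Lai–Robbins bound [12], Fan and Glynn [7] identify the polynomial exponent of the probability of playing a wrong arm for a long time. Panda and Agrawal [14] extend this analysis to other models, and Zhan, Han and Zhang [19] bound the error exponent of Tsallis-INF. The case of a forecaster that chooses when to stop is studied in [6, 18]. When the cumulative regret is not constrained, no algorithm has the best exponent on all problems in general [5, 10].

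The bounds on the trade-off just cited leave at least a factor $e^{o(\varepsilon(n))}$ in the simple regret undetermined. We close this gap up to a constant factor for the rates $o(\sqrt n)$ and $\sqrt n$, and we show that for larger powers of $n$ no forecaster is optimal at this precision.

The closest earlier results of comparable precision concern open-ended tests on a single stream of observations, where mixtures of likelihood ratios [16] are almost optimal [8, 15]. We borrow these mixtures. We also use the change-of-measure inequalities of [9, 11], the link between mixtures and mutual information [3], the tracking of a plug-in allocation [4], environments that switch at some round [1], and an overshoot analysis in the spirit of [17].

### Contents and structure of the paper

Section 2 describes the model and the budgets. It defines an integral $Z_L(\mu)$ over the alternatives to a problem $\mu$, and two constants $D(\mu)$ and $V(\mu)$.

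Section 3 proves the general lower bound (Theorem 1). With one alternative, it gives the theorem of [2]. With many, it gives $\mathbb E r_n\ge c\,Z_{\varepsilon(n)}(\mu)$.

Section 4 constructs a forecaster that attains this bound when $\varepsilon(n)=o(\sqrt n)$ (Theorem 2). Section 5 treats the larger rates (Theorem 3). Section 6 evaluates the bounds on examples. Table 1 summarizes the results.

| Rate $\varepsilon(n)$ | Best simple regret on $\mu$ | Optimal forecaster |
|---|---|---|
| $\ln n\le\varepsilon(n)=o(\sqrt n)$ | $\asymp Z_{\varepsilon(n)}(\mu)$ | one for all problems |
| $\sqrt n$ | $\asymp Z_{\varepsilon(n)}(\mu)$ | one for each problem, none for all |
| $n^\alpha$, $1/2<\alpha<1$ | exponent $-D(\mu)n^\alpha+V(\mu)n^{2\alpha-1}$, with $V(\mu)$ an infimum | none, on any problem |

*Table 1: The three regimes. The symbol $\asymp$ denotes equality up to problem-dependent constant factors.*

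## 2. Problem setup and notation

There are $K\ge2$ Bernoulli arms. A problem is a vector $\lambda$ of parameters, with maximum $\lambda^*$ and gaps $\Delta_i(\lambda)=\lambda^*-\lambda_i$. Let $\Theta_j$ be the set of $\lambda\in[0,1)^K$ whose unique best arm is $j$, and let $\Theta=\bigcup_j\Theta_j$. A problem is *regular* if its parameters are distinct and lie in $(0,1)$.

At round $t$, the forecaster pulls an arm $I_t$, sees its reward, and recommends an arm $J_t$. Both choices may be randomized and depend on the history of pulls, rewards and recommendations. Let $T_i(t)$ be the number of pulls of arm $i$ up to round $t$. Let $\bar X_{i,s}$ be the average of its first $s$ rewards, and $\hat\mu_i(t)=\bar X_{i,T_i(t)}$. The two regrets are
$$R_n=\sum_i\Delta_i(\lambda)\,T_i(n),\qquad r_n=\Delta_{J_n}(\lambda).$$
The problem on which the simple regret is evaluated is denoted by $\mu$, its best arm by $i^*$, and its minimal gap by $\Delta$. With $e_n=\mathbb P_\mu(J_n\ne i^*)$, we have $\Delta e_n\le\mathbb E_\mu r_n\le e_n$.

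**Rates and budgets.** A *rate* is a nondecreasing sequence $\varepsilon(n)\ge1$ such that $\varepsilon(n)/n$ is nonincreasing and $\varepsilon(n)\ge\ln n$ for large $n$. We require in addition that either $\varepsilon(n)=o(\sqrt n)$, in which case the rate is *slow*, or $\varepsilon(n)=n^\alpha$ with $1/2\le\alpha<1$.

A *budget* $w$ assigns a number $w_i(\lambda)>0$ to each $\lambda\in\Theta$ and each suboptimal arm $i$, subject to three conditions.

- **(B1)** Each $w_i$ is of class $C^2$, up to the faces $\{\lambda_k=0\}$.
- **(B2)** For each $y<1$, the product $\Delta_i(\lambda)w_i(\lambda)$ is bounded away from 0 on $\{\lambda^*\le y\}$.
- **(B3)** Either $\varepsilon(n)/\ln n\to\infty$, or $w_i(\lambda)\,\mathrm{kl}(\lambda_i,\lambda^*)\ge1$ everywhere.

Here $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence. Condition (B3) keeps the budget above the Lai–Robbins bound. For instance, the UCB-like budget $w_i=a/\Delta_i^2$ is allowed with every rate when $a\ge1/2$.

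A forecaster *complies* with $(w,\varepsilon)$ if for each compact $\Lambda\subset\Theta$ there is a constant $C$ such that, for all $\lambda\in\Lambda$, all $n$ and all suboptimal $i$,
$$\mathbb E_\lambda T_i(n)\le w_i(\lambda)\,\varepsilon(n)+C,\qquad \mathbb E_\lambda r_n\le Ce^{-\varepsilon(n)/C}.\tag{1}$$
For $K=2$, the first inequality is simply a bound on the cumulative regret. For $K\ge3$, it also says how this regret is shared among the arms.

The second inequality asks only that the order $e^{-c\varepsilon(n)}$ be reached with some $c>0$. It excludes forecasters that always recommend the same arm, which [2] handles by reordering the arms. It allows us to obtain bounds on every given problem.

**Alternatives.** For $j\ne i^*$, let $A_j(\mu)=\{\lambda\in\Theta_j:\lambda_j=\mu_j\}$, and let $A(\mu)$ be the union of these sets. Under such an alternative, pulling the best arm gives no evidence against $\mu$. For regular $\mu$ and $\lambda\in\Theta_j$ with $j\ne i^*$, set
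$$\Phi(\lambda)=\sum_{i\ne j}w_i(\lambda)\,\mathrm{kl}(\lambda_i,\mu_i).$$
We define
$$D=D(\mu)=\min_{A(\mu)}\Phi,\qquad Z_L(\mu)=L^{(K-1)/2}\int_{A(\mu)}e^{-L\Phi(\lambda)}\,d\lambda,$$
where the integral is with respect to $(K-1)$-dimensional Lebesgue measure. Finally,
$$V(\mu)=\max\Big\{\tfrac12\mu_j(1-\mu_j)\big(\partial_j\Phi(\lambda)\big)^2:\ j\ne i^*,\ \lambda\in A_j(\mu),\ \Phi(\lambda)=D\Big\}.$$
Lemma 1 below shows that both extrema are attained.

**Conventions and tools.** We write $L=\varepsilon(n)$ unless $L$ is introduced as a free parameter. The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$. Except in Theorem 1 and Corollary 1, $n$ is taken large.

We use the inequalities of Hoeffding, Chernoff, Doob and Ville, as well as
$$2(x-y)^2\le\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}.$$
For the laws of the first $n$ rounds, the chain rule gives (see [9, 11])
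$$\mathrm{KL}(\mathbb P_\lambda,\mathbb P_\mu)=\sum_i\mathbb E_\lambda T_i(n)\,\mathrm{kl}(\lambda_i,\mu_i).\tag{2}$$
For any laws $P,Q$ and disjoint events $E_1,\dots,E_k$, data processing gives
$$\sum_{r=1}^k Q(E_r)\ln\frac1{P(E_r)}\le\mathrm{KL}(Q,P)+\ln(k+1).\tag{3}$$

## 3. The more alternatives, the larger the simple regret

The usual lower bounds compare $\mu$ with one alternative. We show that alternatives which can be told apart contribute additively.

For $L\ge1$, an *$L$-cell* is a nonempty set of the form
$$\big\{\lambda\in A_j(\mu):\ \lfloor\sqrt{L\lambda_i}\rfloor=k_i\text{ for all }i\ne j\big\}.$$
Its size is the accuracy with which about $L$ pulls of each arm locate a problem.

**Theorem 1 (General lower bound).** *Consider any forecaster, any $\mu\in\Theta$ and $j\ne i^*$, any integers $n,q\ge1$, and any $L\ge1$. Let $\mathcal N\subset A_j(\mu)$ be nonempty, with at most one point in each $L$-cell. Set*
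$$p=\min_{\lambda\in\mathcal N}\mathbb P_\lambda(J_n\ne i^*),\qquad \beta=\max_{\lambda\in\mathcal N,\ i\ne j}\mathbb P_\lambda\big(T_i(n)<q\big),$$
*and $\Gamma=K\big(2+\sqrt{L/q}+\beta\sqrt L\big)$. If $p>0$, then*
$$\mathbb E_\mu r_n\ge\Delta\bigg(e^{-\Gamma}\sum_{\lambda\in\mathcal N}\exp\Big(-\sum_{i\ne j}\mathbb E_\lambda T_i(n)\,\mathrm{kl}(\lambda_i,\mu_i)\Big)\bigg)^{1/p}.$$

A single alternative gives the theorem of [2], and does so for most orderings. As in the proof given there, the orderings may depend on $n$.

**Corollary 1 (One alternative).** *Let $\varepsilon$ be any function such that $\mathbb E_\lambda R_n\le C(\lambda)\varepsilon(n)$ on every Bernoulli problem, with $C(\lambda)\ge0$. For each set of $K\ge3$ distinct parameters in $[0,1)$, there is a constant $D'$ such that, at every round $n$, a fraction at least $(K-2)/(K-1)$ of the orderings satisfy $\mathbb E r_n\ge\Delta e^{-D'\varepsilon(n)}$.*

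One alternative in each cell gives the bound that will turn out to be sharp.

**Corollary 2 (Lower bound under a budget).** *For every forecaster complying with $(w,\varepsilon)$ and every regular $\mu$, there is $c>0$ such that, for all large $n$,*
$$\mathbb E_\mu r_n\ge c\,Z_{\varepsilon(n)}(\mu).$$

**Proof of Theorem 1.** The idea is to draw the alternative at random. The resulting mixture is closer to $\mathbb P_\mu$ than its components are on average. The gain is the information that the history carries about the alternative drawn, and the history identifies this alternative up to a few cells.

**Step 1** chooses the mixture. Let $a_\lambda=\mathrm{KL}(\mathbb P_\lambda,\mathbb P_\mu)$, which by (2) is the inner sum in the statement. Discard the points with $a_\lambda=\infty$; if none remains, there is nothing to prove. Set
$$\Sigma=\sum_{\lambda}e^{-a_\lambda},\qquad\pi_\lambda=e^{-a_\lambda}/\Sigma,\qquad\bar P=\sum_\lambda\pi_\lambda\mathbb P_\lambda.$$
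Draw $\tilde\lambda$ from $\pi$, and then a history $\mathcal H$ from $\mathbb P_{\tilde\lambda}$. The entropy of $\pi$ equals $\sum_\lambda\pi_\lambda a_\lambda+\ln\Sigma$. Writing $I$ for mutual information, we get
$$\mathrm{KL}(\bar P,\mathbb P_\mu)=\sum_\lambda\pi_\lambda a_\lambda-I(\tilde\lambda;\mathcal H)=-\ln\Sigma+\mathrm{Ent}(\tilde\lambda\mid\mathcal H).$$

**Step 2** bounds the conditional entropy. The point $\tilde\lambda$ is determined by the integers $k_i=\lfloor(L\tilde\lambda_i)^{1/2}\rfloor$ for $i\ne j$. Define $\hat k_i=\lfloor(L\bar X_{i,q})^{1/2}\rfloor$ if $T_i(n)\ge q$, and $\hat k_i=0$ otherwise. This is a function of $\mathcal H$.

Since $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$, we have $\mathbb E_\lambda(\bar X_{i,q}^{1/2}-\lambda_i^{1/2})^2\le1/q$. This also holds, trivially, when $\lambda_i=0$. Hence
$$\mathbb E|k_i-\hat k_i|\le1+\sqrt{L/q}+\beta\sqrt L.$$
An integer-valued variable $N$ has entropy at most $\mathbb E|N|+\ln\sum_{k\in\mathbb Z}e^{-|k|}\le\mathbb E|N|+1$. Summing over the $K-1$ coordinates gives
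$$\mathrm{KL}(\bar P,\mathbb P_\mu)\le-\ln\Sigma+\Gamma-2.\tag{4}$$

**Step 3** applies (3) to the event $\{J_n\ne i^*\}$. It yields $p\ln(1/e_n)\le-\ln\Sigma+\Gamma$, which is the claim. ∎

**Proof of Corollary 1.** Let $y>0$ be the second largest parameter. Fix $j$, and let $\lambda$ have parameter $y$ on arm $j$ and 0 elsewhere. Under $\lambda$, at most one arm is recommended with probability larger than $1/2$. So, among the orderings $\mu$ with $\mu_j=y$, a fraction at least $(K-2)/(K-1)$ satisfy $\mathbb P_\lambda(J_n\ne i^*)\ge1/2$. For these, Theorem 1 with $\mathcal N=\{\lambda\}$ and $L=q=1$ gives
$$\mathbb E_\mu r_n\ge\Delta\exp\Big(-8K-\frac{2\,\mathbb E_\lambda R_n}{y}\ln\frac1{1-\mu^*}\Big).$$
On some problem we have $\mathbb E R_n\ge\mathbb E R_1>0$. Thus $\inf_n\varepsilon(n)>0$, and the term $8K$ can be absorbed into $D'\varepsilon(n)$. ∎

For the remaining proofs, it is convenient to replace the integral $Z_L(\mu)$ by a sum over all $L$-cells $Q$:
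$$S_L=\sum_Q z_Q,\qquad z_Q=\sup_{\lambda\in Q}e^{-L\Phi(\lambda)}.$$

**Lemma 1.** *Let $\mu$ be regular and let $L$ be large.*

1. *The sublevel sets of $\Phi$ in $A(\mu)$ are compact, $D>0$, and no minimizer has a zero coordinate.*
2. *We have $e^{-DL}\le S_L\le CL^{(K-1)/2}e^{-DL}$. For fixed $a>0$, the cells meeting $\{\Phi\le D+a\}$ carry at least half of $S_L$.*
3. *If $L/2\le\ell\le L$, then $S_L\le3^Ke^{-D(L-\ell)}S_\ell$.*
4. *We have $S_L\asymp Z_L(\mu)$.*

**Proof.** (1) On $A_j(\mu)$, as $\lambda_i\to\mu_j$, condition (B2) gives $w_i(\lambda)\to\infty$, while $\mathrm{kl}(\lambda_i,\mu_i)\to\mathrm{kl}(\mu_j,\mu_i)>0$. This proves compactness. We have $D>0$ because $\lambda_{i^*}\ne\mu_{i^*}$ on $A(\mu)$. Finally, $\mathrm{kl}(\cdot,\mu_i)$ has slope $-\infty$ at 0 and $w$ is locally Lipschitz. So $\Phi$ decreases when a zero coordinate is slightly raised.

(2) Both claims hold because there are at most $K(1+\sqrt L)^{K-1}$ cells, one of which contains a minimizer.

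(3) We have $e^{-L\Phi}\le e^{-D(L-\ell)}e^{-\ell\Phi}$, and each $\ell$-cell meets at most $3^{K-1}$ $L$-cells.

(4) Cells have sides at most $3/\sqrt L$, so $Z_L\le3^KS_L$. Conversely, choose $a>0$ such that $\{\Phi\le D+a\}$ contains no point with a zero coordinate. Then $\Phi$ is $C^2$ near this compact set. In each cell $Q$ meeting the set, pick a point $\lambda_Q$ of the set with $e^{-L\Phi(\lambda_Q)}\ge z_Q/2$.

On the cube of side $L^{-1/2}$ centered at $\lambda_Q$, the average of $\Phi$ is at most $\Phi(\lambda_Q)+C/L$. By Jensen's inequality, this cube contributes at least $cz_Q$ to $Z_L$. The cells concerned have sides at least $c/\sqrt L$, so each point lies in a bounded number of cubes. Part 2 concludes. ∎

**Proof of Corollary 2.** By Lemma 1, there are an arm $j$ and a set $\mathcal N\subset A_j(\mu)\cap\{\Phi\le D+1\}$, with at most one point per cell, such that $\sum_{\mathcal N}e^{-L\Phi}\ge S_L/(4K)$. These points lie in a compact set independent of $n$. So (1) gives $a_\lambda\le L\Phi(\lambda)+C$ and $p\ge1-Ce^{-cL}$.

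To bound $\beta$, fix $\lambda\in\mathcal N$ and $i\ne j$. Let $\lambda'$ be $\lambda$ with its $i$-th coordinate replaced by $y=(1+\mu_j)/2$. These problems lie in a compact subset of $\Theta_i$, and $d\mathbb P_\lambda/d\mathbb P_{\lambda'}\le(1-y)^{-T_i(n)}$. For $q=\lceil c'L\rceil$ with $c'$ small enough, (1) therefore gives
$$\mathbb P_\lambda\big(T_i(n)<q\big)\le\mathbb P_\lambda(J_n\ne j)+(1-y)^{-q}\,\mathbb P_{\lambda'}(J_n=j)\le Ce^{-cL}.$$
Thus $\Gamma\le C$, and Theorem 1 yields $\mathbb E_\mu r_n\ge\Delta(cS_L)^{1/p}$. As $|\ln S_L|\le CL$, the power $1/p$ costs only a constant factor. ∎

We record for Section 5 that, by (4), the mixture used in this proof satisfies
$$\mathrm{KL}(\bar P,\mathbb P_\mu)\le-\ln S_L+C,\qquad\bar P(J_n\ne i^*)\ge1-Ce^{-cL}.\tag{5}$$

## 4. A matching upper bound below $\sqrt n$

The forecaster of Figure 1 plays a leader and keeps the other arms on the schedule prescribed by the budget. It reconsiders its leader only when this schedule becomes too demanding.

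> **Parameters:** a budget $w$ and a rate $\varepsilon$. Let $h(t)=\lceil\sqrt t\rceil$ if the rate is slow, and $h(t)=\lceil t^{(1+\alpha)/2}\rceil$ otherwise.
>
> An **election** started at round $t$ occupies $Kh(t)$ consecutive rounds and pulls each arm $h(t)$ times. When it ends, an arm with the largest average over these pulls becomes the leader. An election is started at round 1, and the leader is arm 1 until it ends.
>
> At each round $t$ with no election under way, let $j$ be the leader and $x=\hat\mu(t-1)$. An arm $i\ne j$ is **late** if $x\notin\Theta_j$ or $T_i(t-1)<\varepsilon(t)w_i(x)$.
>
> 1. If no arm is late, pull $j$ (an *exploitation round*).
> 2. Otherwise, select a late arm $i$ with the fewest pulls. If $T_i(t-1)<h(t)$, pull it (an *exploration round*). If not, start an election.
>
> After each round, recommend the current leader.

*Figure 1: The budget-tracking forecaster.*

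**Theorem 2 (One forecaster for all problems).** *Let $w$ be a budget and $\varepsilon$ a slow rate. The forecaster of Figure 1 complies with $(w,\varepsilon)$, and on every regular $\mu$,*
$$\mathbb E_\mu r_n\asymp Z_{\varepsilon(n)}(\mu).$$

By Corollary 2, no compliant forecaster improves on this by more than a constant factor, even one designed for $\mu$. Compliance is the first part of the following proposition, which is proved in the appendix.

**Proposition 1.** *For every rate, the forecaster of Figure 1 complies with $(w,\varepsilon)$. Moreover, let $\gamma\in(0,1/2]$ and let $\Lambda\subset\Theta_j$ be compact. Uniformly over $\lambda\in\Lambda$, with probability at least $1-Ce^{-cL}$, the last exploitation round $\rho\le n$ pulls arm $j$ and satisfies*
$$\rho\ge n-\gamma L,\qquad T_j(\rho-1)\ge(1-\gamma)n.\tag{6}$$

### 4.1. A wrong leader holds a certificate

For $\delta\ge0$, let $\mathcal C_j(n,\delta)$ be the event that, at some round $t\le n$, the vector $x=\hat\mu(t)$ satisfies
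$$x\in\Theta_j,\qquad T_j(t)\ge n/3,\qquad T_i(t)\ge(L-\delta)\,w_i(x)\ \text{ for all }i\ne j.\tag{7}$$
Set $\delta_n=2Kh(n)L/n$. For every rate, we have $h(n)/L\to\infty$ and $h(n)/n\to0$, so that $\delta_n=o(L)$.

**Lemma 2.** *Let $j$ be the leader after round $n$. Either the last completed election started after round $n/4$, or $\mathcal C_j(n,\delta_n)$ occurs. In both cases $T_j(n)\ge ch(n)$. Uniformly on compact subsets of $\Theta$, the probability that some election started in $(n/4,n]$ chooses a suboptimal arm is at most $Ce^{-ch(n)}$.*

**Proof.** If the last completed election started after round $n/4$, it pulled $j$ at least $ch(n)$ times. Otherwise, it ended before round $n/2$. Among the later rounds, at most $Kh(n)$ are exploration rounds, since an arm is explored only while it has fewer than $h(n)$ pulls. At most $Kh(n)$ others belong to an unfinished election. All the remaining ones exploit $j$.

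The last exploitation round $\rho$ thus satisfies $\rho\ge n-2Kh(n)$ and $T_j(\rho-1)\ge n/3$. Moreover, $\varepsilon(\rho)\ge\rho L/n\ge L-\delta_n$. So (7) holds at $t=\rho-1$.

By Hoeffding's inequality, an election started at round $t$ fails with conditional probability at most $Ke^{-ch(t)}$. A union bound concludes, since $h(t)\ge\sqrt t$. ∎

### 4.2. Wrong certificates are rare

**Lemma 3.** *Let $\mu$ be regular and $j\ne i^*$. For $0\le\delta\le L/2$,*
$$\mathbb P_\mu\big(\mathcal C_j(n,\delta)\big)\le e^{C(1+\delta+L^2/n)}\,S_L.$$

**Proof.** Let $g$ be the smallest distance between two of the numbers $0,\mu_1,\dots,\mu_K,1$. Let $t$ and $x$ be as in (7).

**Step 1** confines $x$ to a compact set. Fix $\eta\in(0,g/4)$. Outside an event of probability at most $2ne^{-2\eta^2n/3}=o(e^{-DL})$, we have $|x_j-\mu_j|\le\eta$.

Suppose then that $x_i>\mu_j-2\eta$ for some $i\ne j$. Since $x_j-x_i\le3\eta$, condition (B2) gives $T_i(t)\ge c_0L/\eta$, with $c_0$ independent of $\eta$. Also $|x_i-\mu_j|\le2\eta$, so $|x_i-\mu_i|\ge g/2$. The probability of this is at most $2K\sum_{s\ge c_0L/\eta}e^{-sg^2/2}$, which is $O(e^{-DL})$ for $\eta$ small enough.

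Hence, outside an event of probability $O(e^{-DL})=O(S_L)$, the vector $x$ lies in
$$\mathcal B=\{x:\ |x_j-\mu_j|\le\eta,\ \ 0\le x_i\le\mu_j-2\eta\text{ for }i\ne j\}.$$
On this compact subset of $\Theta_j$, the functions $w_i$ and $\Phi$ are bounded, and Lipschitz in $x_j$.

**Step 2** attaches a likelihood ratio to each cell. For a cell $Q\subset A_j(\mu)$ with indices $(k_i)$, let $y_i$ be the point of $[k_i^2/L,(k_i+1)^2/L]$ closest to $\mu_i$. Let $\mathcal L^Q_t$ be the likelihood ratio of $(y_i)_{i\ne j}$ against $(\mu_i)_{i\ne j}$, computed on the rewards of the arms $i\ne j$ up to round $t$.

Let $\lambda$ be $x$ with $x_j$ replaced by $\mu_j$, and take for $Q$ the cell of $\lambda$. Then
$$\ln\mathcal L_t^Q=\sum_{i\ne j}T_i(t)\big[\mathrm{kl}(x_i,\mu_i)-\mathrm{kl}(x_i,y_i)\big].$$
Each bracket is nonnegative, because $y_i$ lies between $x_i$ and $\mu_i$.

We have $0<y_i\le1-g$. Also $x_i\le y_i/g$, because $x_i>y_i$ forces $y_i\ge\mu_i\ge g$. As $|\sqrt{x_i}-\sqrt{y_i}|\le L^{-1/2}$, we obtain
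$$\mathrm{kl}(x_i,y_i)\le\frac{(\sqrt{x_i}+\sqrt{y_i})^2}{L\,y_i(1-y_i)}\le\frac4{g^2L}.$$
We may now replace $T_i(t)$ by its lower bound in (7). For some constant $C_1$, this gives
$$\ln\mathcal L_t^Q\ge(L-\delta)\Phi(x)-C\ge L\Phi(\lambda)-C_1L|x_j-\mu_j|-C(1+\delta).\tag{8}$$

**Step 3** mixes these ratios. Let $\xi_t=T_j(t)(\hat\mu_j(t)-\mu_j)$ and $\theta=3C_1L/n$. Define
$$U_t=\Big(\sum_{Q\subset A_j(\mu)}z_Q\,\mathcal L^Q_t\Big)\big(e^{\theta\xi_t}+e^{-\theta\xi_t}\big)e^{-\theta^2T_j(t)/8}.$$
A pull of an arm $i\ne j$ changes only the first factor, and a pull of $j$ changes only the others. By Hoeffding's lemma, $U_t$ is therefore a nonnegative supermartingale under $\mathbb P_\mu$, with $U_0\le2S_L$.

At a round satisfying (7), we have $\theta|\xi_t|\ge C_1L|x_j-\mu_j|$. If $x\in\mathcal B$, then (8) and $z_Q\ge e^{-L\Phi(\lambda)}$ give $U_t\ge e^{-C(1+\delta)-\theta^2n/8}$. Ville's inequality concludes the proof. ∎

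**Proof of Theorem 2.** By Lemmas 2 and 3, for every rate,
$$\mathbb E_\mu r_n\le Ce^{-ch(n)}+Ke^{C(1+\delta_n+L^2/n)}S_L.\tag{9}$$
The first term is $o(e^{-DL})$. For a slow rate, $\delta_n$ and $L^2/n$ tend to 0, so $\mathbb E_\mu r_n\le CZ_L(\mu)$ by Lemma 1. Proposition 1 and Corollary 2 give the reverse inequality. ∎

## 5. From $\sqrt n$ on, no forecaster is optimal everywhere

Two effects of size $L^2/n$ are negligible for slow rates. First, a wrong leader may perform slightly better or worse than its mean, which changes the budget of the other arms. Second, overturning a wrong leader takes a number of rounds of order $L$, so the evidence collected in the last such rounds comes too late. From $\sqrt n$ on, both effects matter.

**Theorem 3 (The threshold).** *Let $w$ be a budget, let $\varepsilon(n)=n^\alpha$ with $1/2\le\alpha<1$, and let $\mu$ be regular.*

*(a) If $\alpha=1/2$, some compliant forecaster satisfies $\mathbb E_\mu r_n\asymp Z_{\varepsilon(n)}(\mu)$.*

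*(b) If $\alpha>1/2$, then*
$$\inf\ \limsup_{n\to\infty}\ \frac{\ln\mathbb E_\mu r_n+D(\mu)\,n^\alpha}{n^{2\alpha-1}}=V(\mu),$$
*where the infimum is over all compliant forecasters. None of them attains it.*

*(c) In both cases, suppose that a compliant forecaster satisfies $\ln\mathbb E_{\mu'}r_n\le-(D(\mu')-o(1))\,n^\alpha$ on every regular $\mu'$. Then*
$$\limsup_{n\to\infty}\ \frac1{n^{2\alpha-1}}\ln\frac{\mathbb E_\mu r_n}{Z_{\varepsilon(n)}(\mu)}=+\infty.$$

By (9), the forecaster of Figure 1 satisfies the hypothesis of (c). So would any forecaster that matched Corollary 2 up to a constant factor on all regular problems. Part (c) therefore shows that no such forecaster exists, already at $\alpha=1/2$.

Part (b) implies more when $\alpha>1/2$. On each regular problem, every compliant forecaster is beaten by another one by a factor $e^{cn^{2\alpha-1}}$ for infinitely many $n$.

### 5.1. Proof of the upper bounds

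Fix $\gamma\in(0,1/2]$. Keep the allocation of Figure 1 and change the recommendation as follows. If the last exploitation round $\rho\le n$ and the arm $j$ pulled at that round satisfy (6), recommend $j$. Otherwise, recommend the fixed arm $i^*$. This forecaster complies, by Proposition 1.

On $\mu$, an error implies (7) at $t=\rho-1$ for some $j\ne i^*$, with $\delta=\gamma L^2/n$ and $T_j(t)\ge(1-\gamma)n$. For $\alpha=1/2$, Lemma 3 gives $e_n\le CS_L$. Together with Corollary 2, this proves (a).

Now let $\alpha>1/2$. By Step 1 of Lemma 3, we may assume $x\in\mathcal B$, at an additive cost $O(e^{-DL})$. There are at most $(n+1)^{2K}$ choices of counts $(s_i)$ and averages $(x_i)$. For each choice, the probability that $\bar X_{i,s_i}=x_i$ for all $i$ is at most $\exp(-\sum_is_i\,\mathrm{kl}(x_i,\mu_i))$. The contribution of arm $j$ is therefore at most $(n+1)^{2K}\exp(-\min_{\mathcal B}F_n)$, where
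$$F_n(x)=(1-\gamma)\,n\,\mathrm{kl}(x_j,\mu_j)+(L-\delta)\Phi(x).$$

Write $x_j=\mu_j+vL/n$, and let $\lambda$ be $x$ with $x_j$ replaced by $\mu_j$. Since $\Phi$ is Lipschitz in $x_j$,
$$F_n(x)-DL\ge(L-\delta)\big(\Phi(\lambda)-D\big)+\frac{L^2}n\big(v^2-C|v|-\gamma D\big).$$
Along any sequence with $F_n(x)\le DL$, it follows that $v$ stays bounded and $\lambda$ approaches the set of minimizers of $\Phi$. A Taylor expansion in $x_j$ then gives
$$F_n(x)-DL\ge\frac{L^2}n\Big(\frac{(1-\gamma)v^2}{2\mu_j(1-\mu_j)}+v\,\partial_j\Phi(\lambda)-\gamma D-o(1)\Big)\ge-\frac{L^2}n\Big(\frac{V(\mu)}{1-\gamma}+\gamma D+o(1)\Big).$$
Since $\ln n=o(L^2/n)$, the limit superior in (b) is at most $V(\mu)/(1-\gamma)+\gamma D$. Letting $\gamma\to0$ shows that the infimum is at most $V(\mu)$.

### 5.2. Proof of the lower bounds

**Step 1** sets up an environment that switches shortly before round $n$. Fix $s>0$, and let $m=n-\lceil sL\rceil$ and $\ell=\varepsilon(m)$. Then $\ell/L\to1$, and by concavity
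$$L-\ell\ge\frac{sL^2}{2n}.\tag{10}$$

Let $\bar P$ be a mixture of laws $\mathbb P_\lambda$ of the first $m$ rounds, with $\lambda$ in a fixed compact subset of $\Theta\setminus\Theta_{i^*}$. Extend it to a law $\tilde P$ of the first $n$ rounds by drawing all later rewards from $\mu$. This extension does not change the divergence from $\mathbb P_\mu$. Set
$$p_1=\tilde P(J_n\ne i^*),\qquad p_2=\tilde P(J_n=i^*,\ J_m\ne i^*).$$
By (3) and (1),
$$p_1\ln\frac1{e_n}+p_2\ln\frac1{e_m}\le\mathrm{KL}(\bar P,\mathbb P_\mu)+\ln3,\qquad p_1+p_2\ge1-Ce^{-cL}.\tag{11}$$

**Step 2** completes the proof of (b). Let $\lambda^\circ\in A_j(\mu)$ attain the maximum defining $V(\mu)$. Let $\lambda$ be $\lambda^\circ$ with its $j$-th coordinate moved to
$$\lambda_j=\mu_j-\mu_j(1-\mu_j)\,\partial_j\Phi(\lambda^\circ)\,L/n,$$
and take $\bar P=\mathbb P_\lambda$. By (1), (2) and a Taylor expansion,
$$\mathrm{KL}(\bar P,\mathbb P_\mu)\le\ell\,\Phi(\lambda)+n\,\mathrm{kl}(\lambda_j,\mu_j)+C=D\ell-\big(V(\mu)+o(1)\big)L^2/n.$$

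By Lemma 1, the coordinates of $\lambda$ stay away from 0 and 1. Over the first $n$ rounds, we thus have $\mathrm{KL}(\tilde P,\mathbb P_\lambda)\le C(sL+1)$. On the other hand, $\mathbb P_\lambda(J_n=i^*)\le Ce^{-cL}$. By (3), we can fix $s>0$ so small that $p_1\ge1/2$ for large $n$.

Let $b$ be any real number larger than the limit superior in (b). Then $e_t\le\exp(-Dt^\alpha+bt^{2\alpha-1})$ for large $t$. Substituting this in (11) gives
$$\frac D2(L-\ell)\le\big(b-V(\mu)+o(1)\big)\frac{L^2}n.$$
By (10), $b\ge V(\mu)+Ds/4$. Since $s$ does not depend on $b$, the limit superior is strictly larger than $V(\mu)$.

**Step 3** proves (c). Now let $s$ be arbitrary. Take for $\bar P$ the mixture of (5) at round $m$. It is supported on $A_j(\mu)\cap\{\Phi\le D+1\}$ for some $j$.

We first show that $p_1\ge1/2$ for large $n$. For $0<\zeta<\mu_j/4$, choose a regular $\mu'$ with $\mu'_j=\mu_j$ and all other coordinates in $[\zeta,2\zeta]$. Every $\lambda\in A(\mu')$ has $\lambda^*\le2\zeta$. So $w_j(\lambda)\ge c/\zeta$ by (B2), and $\mathrm{kl}(\lambda_j,\mu_j)\ge\mu_j^2/2$. Hence $D(\mu')\ge c/\zeta$, with $c$ independent of $\zeta$.

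Under each component of $\tilde P$, arm $j$ has parameter $\mu'_j$ throughout. The other arms are pulled at most $(C+s)L$ times in expectation. Each such pull adds at most $\ln(1/\zeta)$ to the divergence from $\mathbb P_{\mu'}$. By (3) and the hypothesis of (c), for large $n$,
$$\tilde P(J_n=i^*)\le\frac{(C+s)L\ln(1/\zeta)+\ln2}{cL/(2\zeta)}.$$
This is at most $1/2$ once $\zeta$ is small enough. The arm $j$ may depend on $n$, but it takes finitely many values, so one choice of $\mu'$ for each value suffices.

Suppose now that (c) fails. Then, for some $b\ge0$, we have $e_t\le S_{\varepsilon(t)}\exp(bt^{2\alpha-1})$ for all large $t$. By part 3 of Lemma 1,
$$\ln\frac1{e_m}\ge-\ln S_\ell-\frac{bL^2}n,\qquad\ln\frac1{e_n}\ge-\ln S_\ell+D(L-\ell)-\frac{bL^2}n-C.$$
Substitute these bounds in (11), and use (5) at round $m$ together with $|\ln S_\ell|\le CL$. For large $n$, we get
$$\frac D2(L-\ell)\le\frac{bL^2}n+C,$$
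with $C$ independent of $s$. Since $L^2/n\ge1$, inequality (10) gives $Ds/4\le b+C$. As $s$ is arbitrary, this is a contradiction. ∎

## 6. Conclusions: comparison of the bounds

Combined with the budget, a single alternative gives a lower bound of order $e^{-D\varepsilon(n)}$. For slow rates, Theorem 2 says when this is the true order. The ratio $Z_L(\mu)/e^{-DL}$ lies between a constant and a constant times $L^{(K-1)/2}$.

If all minimizers of $\Phi$ are nondegenerate, Laplace's method shows that this ratio is bounded. The optimal simple regret is then $\asymp e^{-D\varepsilon(n)}$.

The other extreme also occurs. Start from any budget and take $a$ as in part 4 of Lemma 1. Let $\chi$ be smooth and nondecreasing, with $\chi(u)\ge u$, constant on $[D,D+a/2]$ and equal to $u$ beyond $D+a$. The function $\chi(\Phi)/\Phi-1$ is nonnegative, $C^2$ and compactly supported in $A(\mu)$. Extend it to a nonnegative $C^2$ function $\psi$ on $\Theta$. For the budget $(1+\psi)w$, the new function $\Phi$ is minimal on a set of positive measure. With $D$ denoting its minimum, the optimal simple regret is
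$$\asymp\varepsilon(n)^{(K-1)/2}e^{-D\varepsilon(n)}.$$
The sum in Theorem 1 is therefore necessary.

Our last example is the Lai–Robbins budget. The exponent $d$ below is the one found by Fan and Glynn [7] for the tail of the cumulative regret. The new point is that no factor $n^{o(1)}$ is lost.

**Corollary 3 (The Lai–Robbins budget).** *For a regular $\mu$ with two largest parameters $\mu_{(1)}>\mu_{(2)}$, let $d=\ln(1-\mu_{(1)})/\ln(1-\mu_{(2)})$. Consider the forecasters such that, for every $\lambda\in\Theta$ and every suboptimal $i$,*
$$\mathbb E_\lambda T_i(n)\le\frac{\ln n}{\mathrm{kl}(\lambda_i,\lambda^*)}+O(1),\qquad\mathbb E_\lambda r_n=O(1/\ln n).$$
*All of them satisfy $\mathbb E_\mu r_n\ge cn^{-d}$ for large $n$. One of them satisfies $\mathbb E_\mu r_n\le Cn^{-d}$ on every regular $\mu$.*

**Proof.** Relabel the arms so that $\mu_1>\dots>\mu_K$. For the lower bound, apply Theorem 1 with $L=q=1$ to the single alternative $(0,\mu_2,\dots,\mu_K)$. Its divergence is at most $d\ln n+C$, and $p=1-O(1/\ln n)$.

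For the upper bound, use Figure 1 with $\varepsilon(n)=1+\ln n$ and $w_i=1/\mathrm{kl}(\lambda_i,\lambda^*)$. Condition (B3) holds, and so does (B2), since $\Delta_iw_i\ge1-\lambda^*$. Condition (B1) fails only on the faces $\{\lambda_i=0\}$.

This failure is harmless here. Inequality (9) and Section A.1 use only that $w$ is continuous and locally Lipschitz in the best parameter. Section A.2 applies to each singleton $\Lambda=\{\lambda\}$: an arm with parameter 0 keeps empirical mean 0, so only derivatives in the nonzero coordinates are needed.

It remains to show that $S_L=O(e^{-dL})$. Since $d>1$, the function $f(x)=\mathrm{kl}(x,\mu_1)-d\,\mathrm{kl}(x,\mu_2)$ is concave. It has $f(0)=0$ and $f(\mu_2)>0$. Thus $\mathrm{kl}(x,\mu_1)/\mathrm{kl}(x,\mu_2)\ge d+cx$ on $[0,\mu_2)$. On $A_j(\mu)$ with $j\ge3$, the terms of arms 1 and 2 give $\Phi\ge d+1$. On $A_2(\mu)$,
$$\Phi(\lambda)\ge d+c\lambda_1+c\sum_{i\ge3}\big(\sqrt{\lambda_i}-\sqrt{\mu_i}\big)^2.$$
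Summing over the cells bounds $e^{dL}S_L$ by a product of convergent Gaussian series. ∎

**Remark.** The matching bounds hold for large $n$, with constants that depend on the problem. They are proved for regular problems and for budgets given arm by arm. We make no claim on problems with several best arms.

## Appendix A. Proof of Proposition 1

Fix a compact set $\Lambda\subset\Theta_j$. All bounds below are uniform over $\lambda\in\Lambda$. Choose $g>0$ such that $\lambda_j\le1-g$ and $\lambda_j-\lambda_i\ge g$ for all $\lambda\in\Lambda$ and $i\ne j$.

### A.1. Few rounds are wasted

For a constant $W$ chosen below, call round $t$ *good* if its leader is $j$ and it is either an exploitation round, or an exploration round whose arm has $T_i(t-1)\le W\varepsilon(t)$. Call it *bad* otherwise. We show that
$$\mathbb P_\lambda(t\text{ is bad})\le Ct^{-1}e^{-c\varepsilon(t)}.\tag{12}$$
There are three cases.

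*The leader is some $k\ne j$.* Put $n=t-1$. By Lemma 2, it suffices to bound the probability of $\mathcal C_k(n,\delta_n)$. Outside an event of probability $ne^{-cn}$, the vector $x$ in (7) has $x_k\le\lambda_k+g/2$. Then, for some $s\ge(L-\delta_n)w_j(x)$,
$$\bar X_{j,s}=x_j<x_k\le\lambda_j-g/2.$$
For each $s$, this has probability at most $e^{-sg^2/2}$.

If $L/\ln n\to\infty$, we use that $s\ge cL$ by (B2). Summing over $s$ gives $Ce^{-cL}$, which is of the form (12).

Otherwise, (B3) gives $s\,\mathrm{kl}(x_j,x_k)\ge L-\delta_n$. Since $x_j\le x_k\le\lambda_j$ and $\mathrm{kl}(x_j,x_k)\le\ln(1/g)$,
$$\mathrm{kl}(x_j,\lambda_j)\ge\mathrm{kl}(x_j,x_k)+\mathrm{kl}(x_k,\lambda_j)\ge\Big(1+\frac{g^2}{2\ln(1/g)}\Big)\mathrm{kl}(x_j,x_k).$$
So $s\,\mathrm{kl}(\bar X_{j,s},\lambda_j)\ge(1+c)L$. By Chernoff's inequality, the total probability is at most
$$\sum_s\min\big\{e^{-(1+c)L},\,e^{-sg^2/2}\big\}\le CLe^{-(1+c)L}.$$
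This is of the form (12), since $L\ge\ln n$.

*The leader is $j$, and a late arm $i$ with $T_i(t-1)>W\varepsilon(t)$ is selected.* Let $W_0=32/g^2$ and take $W\ge W_0$. Outside an event of probability $Ce^{-4\varepsilon(t)}$, we have $|\bar X_{k,s}-\lambda_k|\le g/4$ for all $k$ and all $s\ge W_0\varepsilon(t)$.

Let $x=\hat\mu(t-1)$. By Lemma 2, $T_j(t-1)\ge W_0\varepsilon(t)$, so $|x_j-\lambda_j|\le g/4$. An arm $k\ne j$ with at least $W_0\varepsilon(t)$ pulls then has $x_j-x_k\ge g/2$. An arm $k$ with fewer pulls is not late, since $i$ was selected. For such an arm, $x\in\Theta_j$ and $w_k(x)<W_0$, so $x_j-x_k\ge c/W_0$ by (B2).

Thus $x$ lies in a compact subset of $\Theta_j$ that does not depend on $W$. If $W$ exceeds the maximum of $w$ on this set, arm $i$ cannot be late. With this choice of $W$, the case has probability at most $Ce^{-4\varepsilon(t)}$.

*The leader is $j$, and round $t$ belongs to an election.* The election started at some $t'\in[t-Kh(t),t]$. Since $h(t')>W\varepsilon(t')$, the previous case occurred at $t'$. The probability is at most $Cte^{-3\varepsilon(t)}\le Ct^{-1}e^{-\varepsilon(t)}$.

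This proves (12). If $J_n\ne j$, then round $n+1$ is bad, so the second inequality in (1) follows. Let $B$ be the total number of bad rounds. Since $\varepsilon(t)\ge\ln t$ for large $t$, we also obtain, for $i\ne j$,
$$\mathbb E_\lambda B\le C,\qquad\mathbb P_\lambda(\text{some round}\ge t\text{ is bad})\le Ce^{-c\varepsilon(t)},\qquad T_i(t)\le B+W\varepsilon(t)+1.\tag{13}$$

### A.2. The budget is met up to a constant

**Step 0** introduces notation. Choose $r>0$ such that the closed $r$-neighborhood of $\Lambda$ in $[0,1]^K$, for the supremum norm, lies in $\Theta_j$. On this neighborhood, $w$ has bounded first and second derivatives, and $a\le w_k\le A$ for some $a,A>0$. By (B2), there is $c_0>0$ with $w_k(x)\ge c_0$ for all $x\in\Theta_j$ such that $x_j\le\max_\Lambda\lambda_j+r$.

Let $\kappa=\min\{\gamma/4,\,a/(8W)\}$, and let $n_0$ be the first round with $\varepsilon(n_0)\ge\kappa L$. Then $n_0\le\kappa n+1$, $\varepsilon(2n_0)\le3\kappa L$, and $n_0/L\to\infty$. With $c_1=\min\{1,c_0\kappa\}$, set
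$$Y=L\max_k\sup_{s\ge c_1L}|\bar X_{k,s}-\lambda_k|.$$
Doob's inequality for reversed martingales gives $\mathbb E_\lambda Y^2\le CL$.

Let $\eta\in(0,r]$ be a small constant. The letter $M$ denotes constants that do not depend on $\eta$. Define
$$G'=\{\text{no round}\ge n_0/4\text{ is bad},\ Y\le\eta L\},\qquad G=G'\cap\{B\le aL/2\}.$$
By (13) and the inequalities of Hoeffding and Markov, $\mathbb P_\lambda(G')\ge1-Ce^{-cL}$ and $\mathbb P_\lambda(G)\ge1-C/L$.

**Step 1** locates the counts on $G'$. For $t\ge n_0-1$,
$$T_j(t)\ge t-n_0/4-Kh(t)\ge t/2.\tag{14}$$
So $|\hat\mu_j(t)-\lambda_j|\le\eta$. The first exploitation round $t_0\ge n_0$ satisfies $t_0\le2n_0$, because there are at most $Kh(2n_0)$ exploration rounds up to $2n_0$. At $t_0$ no arm is late, so every arm already has at least $c_1L$ pulls. Hence
$$L\|\hat\mu(t)-\lambda\|_\infty\le Y\qquad\text{for }t\ge t_0-1.$$

For $k\ne j$, put $\bar T_k=Lw_k(\lambda)$. If $k$ is explored in $(t_0,n]$, it was late at its last pull, so
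$$T_k(n)\le\bar T_k+1+MY.\tag{15}$$
At the last exploitation round $\rho\le n$, no arm is late and $\varepsilon(\rho)\ge\rho L/n$, so
$$T_k(\rho)\ge\bar T_k-MY-A(n-\rho)L/n.\tag{16}$$
Subtract (16) from (15) and sum over the arms explored after $\rho$. Since $L/n\to0$, this gives $n-\rho\le M(1+Y)$, which is at most $\gamma L$ for small $\eta$. Together with (14), this proves (6).

On $G$, inequality (13) gives $T_k(t_0)\le aL$. So (15) also holds for the arms not explored after $t_0$. Setting $\bar T_j=n-\sum_{k\ne j}\bar T_k$, we conclude that on $G$,
$$|T_k(n)-\bar T_k|\le M(1+Y)\qquad\text{for all }k.\tag{17}$$

**Step 2** bounds the overshoot. We construct a variable $\Omega\ge0$ with $\mathbb E_\lambda\Omega\le C$ such that, on $G$ and for $i\ne j$,
$$T_i(n)\le Lw_i(\hat\mu(n))+\Omega.\tag{18}$$

For each integer $s\ge0$, let $\sigma_s$ be the first exploitation round $t\in[n_0,n]$ with $\varepsilon(t)\ge L-s$. Let $X'_{k,1},X'_{k,2},\dots$ be the rewards of arm $k$ not seen before that round, and set
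$$F_s=\max_k\sup_{v\ge0}\Big(\Big|\sum_{l=1}^v(X'_{k,l}-\lambda_k)\Big|-\eta v\Big).$$
Put $F_s=0$ if there is no such round. The type of a round is determined by the past, so $\sigma_s-1$ is a stopping time. Hoeffding's lemma and Ville's inequality then give $\mathbb P_\lambda(F_s>z)\le2Ke^{-8\eta z}$.

For a slow rate, set $\Xi=L\sup_{v\ge n_0/3}|\bar X_{j,v}-\lambda_j|$. Doob's inequality gives $\mathbb E_\lambda\Xi\le C\varepsilon(n_0)/\sqrt{n_0}\le C$. For the other rates, set $\Xi=0$.

We now work on $G$. If arm $i$ is not explored in $(t_0,n]$, then $T_i(n)\le aL$ and (18) holds. Otherwise, let $\tau\le n$ be its last pull, and let $\rho'$ be the last exploitation round before $\tau$. Put $s=\lceil L-\varepsilon(\rho')\rceil$ and $\sigma=\sigma_s$, so that $t_0\le\sigma\le\rho'$. Let $u$ be the number of exploration rounds in $[\sigma,n]$, and set
$$\Psi=1+\Xi+F_s+\eta(u+s).$$
We claim that
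$$L\|\hat\mu(t)-\hat\mu(\sigma-1)\|_\infty\le M\Psi\qquad\text{for }\sigma-1\le t\le n.\tag{19}$$
If arm $k$ is pulled $v$ times in $[\sigma,t]$, its empirical mean moves by at most $(F_s+2\eta v)/T_k(t)$. The claim follows in each of three cases.

- For $k\ne j$, we have $v\le u$ and $T_k(t)\ge c_1L$.
- For $k=j$ and a slow rate, the move is at most $2\Xi/L$ by (14).
- For $k=j$ and $\varepsilon(n)=n^\alpha$ with $\alpha\ge1/2$, we have $T_j(t)\ge n_0/3\ge\kappa^2n/3$. By concavity, $s\ge L-\varepsilon(\sigma)\ge(n-\sigma)L/(2n)$, so $v\le1+2sn/L$.

No arm is late at $\sigma$, so $T_k(\sigma-1)\ge(L-s)w_k(\hat\mu(\sigma-1))$ for $k\ne j$. By (19), an arm explored in $[\sigma,n]$ has $T_k(n)\le Lw_k(\hat\mu(\sigma-1))+M\Psi$. Summing the differences gives $u\le M(s+\Psi)$. For small $\eta$, the term $\eta u$ can be absorbed, which leaves
$$u\le M(1+s+\Xi+F_s).\tag{20}$$

All rounds in $(\rho',\tau]$ are exploration rounds. Hence
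$$\varepsilon(\tau)\le\varepsilon(\rho')+u\,\varepsilon(n_0)/n_0\le L-s+1+\eta u.$$
Arm $i$ was late at $\tau$. Using (19), and then (20) with $\eta$ small, we obtain
$$\begin{aligned}T_i(n)&\le1+\varepsilon(\tau)\,w_i(\hat\mu(\tau-1))\le Lw_i(\hat\mu(n))+M\Psi-as\\&\le Lw_i(\hat\mu(n))+M(1+\Xi+F_s)-as/2.\end{aligned}$$
So (18) holds with
$$\Omega=M(1+\Xi)+\sum_{s\ge0}(MF_s-as/2)^+.$$
Its expectation is bounded, because the $F_s$ have uniformly exponential tails.

**Step 3** bounds the bias of the plug-in budget. Let $d_k=\hat\mu_k(n)-\lambda_k$. On $G$, Taylor's formula gives
$$Lw_i(\hat\mu(n))\le Lw_i(\lambda)+\sum_k\partial_kw_i(\lambda)\,Ld_k+MY^2/L.\tag{21}$$
The centered sum $\xi_k=T_k(n)d_k$ is the value at round $n$ of a martingale. So $\mathbb E_\lambda\xi_k=0$ and $\mathbb E_\lambda\xi_k^2\le\mathbb E_\lambda T_k(n)\le C\bar T_k$, by (13) for $k\ne j$ and because $\bar T_j\ge n/2$. Write
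$$Ld_k=\frac L{\bar T_k}\,\xi_k-\frac{T_k(n)-\bar T_k}{\bar T_k}\,Ld_k,$$
and note that $\bar T_k\ge cL$.

By (17), the second term is at most $C(1+Y^2)/L$ in absolute value on $G$. This bound has expectation at most $C$. For the first term, the Cauchy–Schwarz inequality gives
$$\frac L{\bar T_k}\big|\mathbb E_\lambda[\xi_k\mathbf 1_G]\big|=\frac L{\bar T_k}\big|\mathbb E_\lambda[\xi_k\mathbf 1_{G^c}]\big|\le C\frac L{\bar T_k}\sqrt{\frac{\bar T_k}L}\le C.$$

**Step 4** combines the bounds. By (18), (21) and Step 3,
$$\mathbb E_\lambda[T_i(n)\mathbf 1_G]\le Lw_i(\lambda)+C.$$
By (13),
$$\mathbb E_\lambda[T_i(n)\mathbf 1_{G^c}]\le\mathbb E_\lambda B+(WL+1)\,\mathbb P_\lambda(G^c)\le C.$$
This proves the first inequality in (1) for large $n$. Enlarging $C$ covers the remaining rounds. ∎

## References

[1] Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, A. Malek, M. Valko. Best of both worlds: stochastic & adversarial best-arm identification. *COLT*, 2018.

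[2] S. Bubeck, R. Munos, G. Stoltz. Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science* 412, 2011. arXiv:0802.2655.

[3] B. Clarke, A. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Transactions on Information Theory* 36, 1990.

[4] R. Combes, S. Magureanu, A. Proutiere. Minimal exploration in structured stochastic bandits. *NeurIPS*, 2017.

[5] R. Degenne. On the existence of a complexity in fixed budget bandit identification. *COLT*, 2023.

[6] R. Degenne, T. Nedelec, C. Calauzènes, V. Perchet. Bridging the gap between regret minimization and best arm identification, with application to A/B tests. *AISTATS*, 2019.

[7] L. Fan, P. W. Glynn. The fragility of optimized bandit algorithms. *Operations Research*. arXiv:2109.13595.

[8] G. Fellouris, A. G. Tartakovsky. Nearly minimax one-sided mixture-based sequential tests. *Sequential Analysis* 31, 2012.

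[9] A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research* 44, 2019.

[10] M. Goldberger. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635, 2026.

[11] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best arm identification in multi-armed bandit models. *Journal of Machine Learning Research* 17, 2016.

[12] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6, 1985.

[13] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[14] S. Panda, S. Agrawal. Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876, 2026.

[15] M. Pollak. Optimality and almost optimality of mixture stopping rules. *Annals of Statistics* 6, 1978.

[16] H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics* 41, 1970.

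[17] M. Woodroofe. *Nonlinear Renewal Theory in Sequential Analysis*. SIAM, 1982.

[18] J. Yang, V. Y. F. Tan, T. Jin. Best arm identification with minimal regret. *Journal of Machine Learning Research* 27, 2026.

[19] J. Zhan, Y. Han, Z. Zhang. Does 1/2-Tsallis-INF also work well for best-arm identification? arXiv:2608.15365, 2026.

[20] Z. Zhong, W. C. Cheung, V. Y. F. Tan. Achieving the Pareto frontier of regret minimization and best arm identification in multi-armed bandits. arXiv:2110.08627, 2021.
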